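\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{asmp}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Rmin}{R_{\min}}
\newcommand{\err}{\mathrm{err}}

\title{Directional Convergence and Benign Overfitting in Leaky ReLU
Two-Layer Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hashimoto's theorems on leaky ReLU two-layer networks
trained by gradient descent on mixture data: the weights converge in direction,
and the test error of the limit obeys upper bounds, with a corresponding lower
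bound for Gaussian noise. Both results are read off from the point nearest the
origin in the convex hull of the linearized samples. Convergence to its
direction follows from one telescoping inequality. The error bounds follow by
comparing its norm with that of the centroid, without inverting a Gram matrix,
identifying support vectors, or separating weak from strong signals. The two
proofs use only elementary inequalities, and they show that several of the
original hypotheses can be dropped.
\end{abstract}

\section{Introduction}

An over-parametrized classifier can fit its training sample exactly and still
predict well. A standard way to explain such benign overfitting is to find the
direction that gradient descent selects and then to bound the test error of that
direction. For linear classifiers it is the maximum margin direction
\citep{soudry}, whose error on mixture data was studied by \citet{chatterji},
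\citet{cao} and \citet{wang}.

\citet{hashimoto} carried out both steps for leaky ReLU two-layer networks of
fixed width. We mark the numbered statements of that paper by the prefix H.
Theorem H-4.8 proves directional convergence and describes the limit. Theorem
H-5.1, whose detailed form is Theorem H-C.13, bounds the error of the limit.
Theorem H-6.2 combines the two for sub-Gaussian mixtures. Most of the work goes
into the error bound. There the limit is shown to be a least squares
interpolator, and the resulting formula is estimated in three regimes over the
course of eleven lemmas.

In this work we reprove these theorems at full strength. The main observation is
that no formula for the limit is needed. Its decision boundary is normal to a
\emph{nonnegative} combination of the signed samples, and this combination is
\emph{short}. These two facts determine its correlation with the signal up to a
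constant factor, for weak and strong signals alike.

The proof of convergence also becomes shorter, although it now includes the part
that was previously quoted from \citet{soudry}. We show that every signed
pre-activation increases at every step. This fixes the activation pattern, and
it also supplies the descent inequality for which one would otherwise need a
smoothness bound.

\section{Related Work}

\paragraph{Benign overfitting on mixture data.}
\citet{cao}, \citet{wang} and \citet{hashimoto} pass from the maximum margin
solution to least squares by showing that all samples are support vectors; see
also \citet{hsu}. \citet{frei-kkt} work instead with the KKT multipliers, which
are comparable to one another when the data are nearly orthogonal. Closest in
spirit to our error bound is \citet{karhadkar}. For the hinge loss and Gaussian
noise orthogonal to the signal, they combine a well-conditioned noise matrix
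with a norm comparison against an explicit interpolator. We make a comparison of
this kind in the dual problem, where the competitor is just the uniform average.
The description of that dual as a nearest point problem is classical
\citep{bennett}.

\paragraph{Implicit bias of gradient descent.}
\citet{frei-bias} found the two-vector description of the limit, and its linear
decision boundary, for gradient flow on nearly orthogonal data. From
\citet{hashimoto} we keep the plan of activating all neurons in one step and
then treating the network as a linear model, together with the computation for
that first step. On nearly orthogonal data, activation persists because the
sample losses stay comparable. Such loss ratio bounds appear in
\citet{chatterji}, \citet{kou} and \citet{hashimoto}. \citet{kou} also use the
fact that $e^{x_t}$ grows linearly when $x_{t+1}-x_t\asymp e^{-x_t}$. We take
this linear growth as the induction hypothesis, so that the ratio bound needs no
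argument of its own. Finally, comparing the length of the trajectory with the
logarithm of the loss is the method of \citet{telgarsky} and \citet{gunasekar};
monotonicity lets us run it without a condition on the step size.

We know of no proof of the theorems other than the original one.
Table~\ref{tab} compares it with ours.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs}\label{tab}
\begin{tabular}{p{0.14\textwidth}p{0.44\textwidth}p{0.31\textwidth}}
\toprule
Step & \citet{hashimoto} & This paper\\
\midrule
Activation & Loss ratio induction, split by the size of the ratio
 & Linear growth of reciprocal losses\\
Convergence & Spectral norm bound and three results of \citet{soudry}
 & One telescoping inequality\\
Test error & Criterion of \citet{hsu}, perturbed inverse Gram matrix,
 three regimes & One comparison with the centroid\\
\bottomrule
\end{tabular}
\end{table}

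\section{Preliminaries}

Fix $\gamma\in(0,1)$ and let $\phi(x)=\max\{x,\gamma x\}$. Fix a vector
$a\in\{\pm m^{-1/2}\}^m$, and let $J_\pm=\{j:\pm a_j>0\}$. For
$W=(w_1,\dots,w_m)\in\R^{p\times m}$ and samples
$(x_i,y_i)\in\R^p\times\{\pm1\}$, $1\le i\le n$, put
\[
f(x;W)=\sum_{j=1}^m a_j\phi(\ip{x}{w_j}),\qquad
\cL(W)=\sum_{i=1}^n e^{-y_if(x_i;W)}.
\]
Gradient descent with step size $\alpha>0$ is the iteration
$W^{(t+1)}=W^{(t)}-\alpha\nabla\cL(W^{(t)})$, in which $\phi'(0)$ may take any
value in $[\gamma,1]$. Inner products of matrices are Frobenius inner products.
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\paragraph{Data.}
The samples are independent copies of $(x,y)$, where $x=y\mu+z$, the signal
$\mu\in\R^p$ is fixed, and $y$ is a uniform sign independent of $z$. Let $Z$ be
the matrix with rows $z_i^\top$. In model (sG), $z=\Sigma^{1/2}\xi$, and the
coordinates of $\xi$ are independent and centered, with variance one and
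$\|\xi_k\|_{\psi_2}\le L$. Here
$\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$, and for a random vector one
takes the supremum over its projections on unit vectors. Model (PM) replaces the
$\psi_2$ bound by a bound on a moment of order $r\in(2,4]$.

\paragraph{Linearization.}
Write $u_i=y_ix_i=\mu+y_iz_i$, and define the signed pre-activations
\[
h_{ij}=m\,a_j\ip{u_i}{w_j}.
\]
Neuron $j$ is \emph{activated} if $h_{ij}>0$ for every $i$. By positive
homogeneity,
\begin{equation}\label{eq:margin}
y_if(x_i;W)=\frac1m\sum_j\phi_{ij}(h_{ij}),\qquad
\phi_{ij}(h)=\begin{cases}\phi(h),&a_jy_i>0,\\-\phi(-h),&a_jy_i<0.\end{cases}
\end{equation}
Each $\phi_{ij}$ vanishes at zero and has slopes in $[\gamma,1]$. Let
$\zeta_{ij}$ be its slope on $(0,\infty)$, which is $1$ if $a_jy_i>0$ and
$\gamma$ otherwise. Let $\Psi_i\in\R^{p\times m}$ have $j$th column
$a_j\zeta_{ij}u_i$. On the open set where all neurons are activated,
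\begin{equation}\label{eq:linear}
y_if(x_i;W)=\ip{\Psi_i}{W}.
\end{equation}
Throughout, $P$ is the point of least Frobenius norm in
$\mathrm{conv}\{\Psi_1,\dots,\Psi_n\}$. When $P\neq0$ we set
\[
\hat W=P/\|P\|_F^2,\qquad \bar w=\hat Wa.
\]

\section{Directional Convergence}

Let $\Rmin$ and $\Rmax$ be the least and greatest of the norms $\|z_i\|$. Let
$\theta_1,\theta_2\in[0,1]$ satisfy
\begin{equation}\label{eq:E}
|\ip{z_i}{z_k}|\le\theta_1\|z_i\|\|z_k\|\quad(i\ne k),\qquad
|\ip{z_i}{\mu}|\le\theta_2\|z_i\|\|\mu\|\quad(\text{all }i).
\end{equation}
With $\sigma=\max_j\|w_j^{(0)}\|$, put
\begin{gather*}
\rho=\sigma\sqrt{m(1+\theta_2)(\|\mu\|^2+\Rmax^2)},\\
\eta=2\theta_2\|\mu\|\Rmax+\theta_1\Rmax^2,\qquad
g=\gamma(1-\theta_2)\Rmin^2.
\end{gather*}
Either of the following two assumptions will suffice.

\begin{asmp}[Positively Correlated Data]\label{as:pos}
\[
\|\mu\|^2\ge\eta,\qquad
\rho e^\rho<\alpha\gamma(1-\theta_2)(\|\mu\|^2+\Rmin^2).
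\]
\end{asmp}

\begin{asmp}[Nearly Orthogonal Data]\label{as:orth}
We have $\Rmin>0$, $\theta_2\le\frac12$, and
\[
n\eta e^{2\rho}\le\eps_1g,\qquad \rho e^\rho\le\eps_2\alpha g,\qquad
6\alpha\Rmax^2e^\rho<1,
\]
where $\eps_1,\eps_2\ge0$ satisfy $\eps_1+\eps_2<1$ and $C_w\eps_1\le\frac12$,
with $C_w=24e\gamma^{-2}\Rmax^2/\Rmin^2$.
\end{asmp}

\begin{thm}[Directional Convergence]\label{thm:dir}
Under Assumption~\ref{as:pos} or \ref{as:orth}, every neuron is activated at
every time $t\ge1$, we have $P\ne0$, and
\[
\cL(W^{(t)})=O(t^{-1}),\qquad
\frac{W^{(t)}}{\|W^{(t)}\|_F}\longrightarrow\frac{\hat W}{\|\hat W\|_F}.
\]
The columns of $\hat W$ equal $w_+$ on $J_+$ and $w_-$ on $J_-$, where
$(w_+,w_-)$ is the unique minimizer of $|J_+|\|w_+\|^2+|J_-|\|w_-\|^2$ subject to
\begin{equation}\label{eq:opt}
\begin{aligned}
\tfrac{|J_+|}{\sqrt m}\ip{x_i}{w_+}-\tfrac{\gamma|J_-|}{\sqrt m}\ip{x_i}{w_-}
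 &\ge1&&\text{if }y_i=1,\\
\tfrac{|J_-|}{\sqrt m}\ip{x_i}{w_-}-\tfrac{\gamma|J_+|}{\sqrt m}\ip{x_i}{w_+}
 &\ge1&&\text{if }y_i=-1.
\end{aligned}
\end{equation}
(If $J_+$ or $J_-$ is empty, its vector is omitted.) Moreover,
$\bar w=\frac{|J_+|}{\sqrt m}w_+-\frac{|J_-|}{\sqrt m}w_-$, and $f(x;\hat W)$
has the same sign as $\ip{x}{\bar w}$ for every $x\in\R^p$.
\end{thm}

This is Theorem H-4.8 with two hypotheses removed: the upper bound on the step
size in the first case, and the weak signal assumption in the second. The proof
is in Appendix~\ref{app:dir}.

\section{Classification Error of the Limit}

Let $\err=\P_{(x,y)}(yf(x;\hat W)<0)$, the training sample being fixed. Given
$R\ge0$, with $R$ and $\mu$ not both zero, define
\[
s=\left(\frac{n\|\mu\|^4}{n\|\mu\|^2+R}\right)^{1/2}.
\]
Let $\kappa(t)=\P(\mathcal N(0,1)\ge t)$, and let $\beta_{\min},\beta_{\max}$ be
the extreme eigenvalues of $\Sigma$. In the error bounds, a fraction with
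denominator zero is read as $+\infty$.

\begin{thm}[Error Bounds]\label{thm:err}
Suppose that
\begin{equation}\label{eq:hyp}
\|ZZ^\top-RI_n\|\le\frac R2,\qquad
\|Z\mu\|\le\frac\gamma{12}\min\big\{\sqrt n\|\mu\|^2,\ \sqrt R\|\mu\|\big\}.
\end{equation}
Then $P\ne0$, $\bar w\ne0$, and
\begin{equation}\label{eq:corr}
\frac\gamma4\,s\le\frac{\ip{\bar w}{\mu}}{\|\bar w\|}\le3s.
\end{equation}
Consequently,
\[
\err\le\begin{cases}
\exp\Big(-\dfrac{\gamma^2s^2}{16\|z\|_{\psi_2}^2}\Big)&\text{in model (sG)},\\[3mm]
\dfrac{8\|\Sigma\|}{\gamma^2}\Big(\dfrac1{\|\mu\|^2}+\dfrac R{n\|\mu\|^4}\Big)
 &\text{in model (PM)},
\end{cases}
\]
and for $z\sim\mathcal N(0,\Sigma)$,
\[
\kappa\Big(\frac{3s}{\sqrt{\beta_{\min}}}\Big)\le\err\le
\kappa\Big(\frac{\gamma s}{4\sqrt{\beta_{\max}}}\Big).
\]
\end{thm}

Every regime of Theorems H-5.1 and H-C.13 satisfies \eqref{eq:hyp}, as we check
in Appendix~\ref{app:comp}. Unlike those theorems, this one assumes no balance
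between the two labels or between $|J_+|$ and $|J_-|$. The phase transition
found by Hashimoto is the relation
$s^2\asymp\min\{n\|\mu\|^4/R,\|\mu\|^2\}$. The proof is in
Appendix~\ref{app:err}.

\section{Benign Overfitting on Sub-Gaussian Mixtures}

Both theorems are deterministic statements about the training sample. To apply
them in model (sG) with $\Sigma\ne0$, write
\[
T=\operatorname{tr}\Sigma,\quad U=\|\mu\|^2+T,\quad
H=\max\{\sqrt n\|\Sigma\|_F,\,n\|\Sigma\|\},\quad M=\sqrt n\|\Sigma^{1/2}\mu\|.
\]

\begin{asmp}\label{as:sg}
We have $\alpha U\le\frac17$, $\sigma\le0.2\gamma\alpha\sqrt{U/m}$, and
\[
T\ge CH,\qquad\|\mu\|^2\ge C\|\Sigma^{1/2}\mu\|,\qquad
\max\{\|\mu\|^2,T/n\}\ge C\max\{H,M\}.
\]
\end{asmp}

\begin{thm}\label{thm:sg}
In model (sG), let $\delta\in(0,\frac12)$, and let Assumption~\ref{as:sg} hold
with $C$ large enough in terms of $\delta,\gamma,L$. With probability at least
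$1-2\delta$, the conclusions of Theorems~\ref{thm:dir} and \ref{thm:err} hold
with $R=T$. In particular, for an absolute constant $c>0$,
\[
\err\le\exp\left(-\frac{c\gamma^2}{L^2}\,
\frac{n\|\mu\|^4}{\|\Sigma\|(n\|\mu\|^2+T)}\right).
\]
\end{thm}

This contains Theorem H-6.2. For $\Sigma=I_p$, the conditions on the data hold
as soon as $p\gtrsim n$ and $\|\mu\|^4\gtrsim np$, whereas each regime of
Corollary H-A.1 requires $p\gtrsim n^2$. The proof is in Appendix~\ref{app:sg}.

\section{Proof Sketch}

\paragraph{Theorem~\ref{thm:dir}.}
The $h_{ij}$ increase at every step, and the first step makes them positive.
From then on, each step is $\alpha\cL$ times a point of the convex hull, so it
has length at least $\alpha\cL\|P\|_F$. It therefore lowers $\log\cL$ by at
least $\|P\|_F$ times its length, up to an error that telescopes. This gives
\[
\|P\|_F\|W^{(t)}\|_F-O(1)\le-\log\cL(W^{(t)})\le\ip{P}{W^{(t)}},
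\]
which forces the angle between $W^{(t)}$ and $P$ to vanish.

\paragraph{Theorem~\ref{thm:err}.}
For nonnegative coefficients,
$\|\sum_ic_iu_i\|^2\asymp\|\mu\|^2\|c\|_1^2+R\|c\|^2$. The vector $Pa$ is such a
combination, with $\gamma\le\|c\|_1\le1$. Since $P$ is no longer than the
centroid of the $\Psi_i$, we get $\|Pa\|^2\asymp\|\mu\|^2+R/n$. This also bounds
$\|c\|$, and so limits the contribution of the noise to $\ip{Pa}{\mu}$. Hence
$\ip{Pa}{\mu}\asymp\|\mu\|^2$.

\section{Discussion}

The error bound never uses which samples are support vectors. That is why it
remains valid for unbalanced networks and strong signals, where Hashimoto showed
that the limit can differ from the least squares interpolator. It does use the
fact that every $u_i$ contains $\mu$ with the same sign, so label noise would
need a further idea. We have also kept the small initialization. Finally, we
have not revisited the application in Theorem H-6.3, which checks the
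deterministic hypotheses in model (PM).

\appendix

\section{Comparison with the Original Statements}\label{app:comp}

This appendix checks that the hypotheses of \citet{hashimoto} imply ours. It is
not used in the proofs.

\paragraph{Theorem H-4.8.}
The event $E$ there is \eqref{eq:E}. Condition (i) is Assumption~\ref{as:pos}
together with Assumption H-4.3. Condition (ii) is Assumption~\ref{as:orth}
together with Assumption H-4.6 and the constraints on its parameter $\eps_3$.

\paragraph{Theorems H-5.1 and H-C.13.}
Both assume $\|ZZ^\top-RI_n\|\le\tilde\eps_1R/3$ and
$\|Z\mu\|\le\tilde\eps_2R/3$. If $R=0$, then \eqref{eq:hyp} is immediate.
Otherwise put $\nu=n\|\mu\|^2/R$ and
$\tilde\eps=\max\{\tilde\eps_1,\sqrt n\tilde\eps_2\}$. The minimum in
\eqref{eq:hyp} equals $Rn^{-1/2}\min\{\nu,\sqrt\nu\}$, which is at least
$Rn^{-1/2}\min\{\nu,1\}$. So \eqref{eq:hyp} follows from
\begin{equation}\label{eq:suff}
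\tilde\eps\le\gamma/4,\qquad\sqrt n\tilde\eps_2\le\gamma\nu/4.
\end{equation}
In Theorem H-5.1, condition (i) gives $\tilde\eps\le1/C$ and
$\sqrt n\tilde\eps_2\le\nu/C$, while condition (ii) gives $\nu\ge C$ and
$\tilde\eps\le1/(C\nu)$. Either implies \eqref{eq:suff} when $C\ge4/\gamma$.

In Theorem H-C.13, conditions (i) and (ii) give $\sqrt n\tilde\eps\le1$ and
$\sqrt n\tilde\eps_2\le\tilde D\nu$, while condition (iii) gives
$\nu\ge\frac12$ and $\sqrt n\tilde\eps\le\frac1{20}$. Each implies
\eqref{eq:suff} with $\tilde D=\gamma/4$ and $n\ge N=16/\gamma^2$. We take
$\kappa$ to be the one-sided tail throughout, as in Theorem H-5.1 and Lemma
H-C.12.

\paragraph{Theorem H-6.2.}
Let Assumption H-6.1 hold with $C\ge7$. Each of its cases implies our bound on
$\sigma$, as well as $T\ge CH$ and $\|\mu\|^2\ge C\|\Sigma^{1/2}\mu\|$. Cases
(a)(i) and (b) include $\|\mu\|^2\ge C\max\{H,M\}$, and case (a)(ii) reads
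$T/n\ge C\max\{H,M\}$. Lastly, $\alpha U\le(1+1/C)/8\le\frac17$ in case (a), and
$\alpha U\le(1/n+1/C)/2.4\le\frac17$ in case (b).

Theorem H-6.2 does not display the dependence of $C$ on $L$, but $L$ must be
regarded as fixed there too. If $L$ is unrestricted, $Z$ can vanish with
probability arbitrarily close to one. For $\Sigma=I_p$, fixed $n$ and $\mu$, and
large $p$, an admissible initialization then has $h_{ij}^{(0)}$ of order
$-\alpha\sqrt p$, and the first step adds only $O(\alpha)$.

\section{Proof of Theorem~\ref{thm:dir}}\label{app:dir}

Write $\ell_i^{(t)}=e^{-y_if(x_i;W^{(t)})}$ and $\cL_t=\sum_i\ell_i^{(t)}$. Let
$\Delta_{ij}$ and $\Delta_i$ be the increments of $h_{ij}$ and of $y_if(x_i;W)$
from time $t$ to time $t+1$. We drop the superscript $t$ when it is clear.

\begin{lemm}\label{lem:mono}
Under Assumption~\ref{as:pos} or \ref{as:orth}, every $h_{ij}^{(t)}$ is
increasing in $t$, and $h_{ij}^{(1)}>0$.
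\end{lemm}

\begin{proof}
The update rule gives
\begin{equation}\label{eq:update}
\Delta_{ij}=\alpha\sum_k\phi'(\ip{x_k}{w_j})\,\ip{u_i}{u_k}\,\ell_k,
\qquad\gamma\le\phi'\le1.
\end{equation}
By \eqref{eq:E}, we have $|\ip{u_i}{u_k}-\|\mu\|^2|\le\eta$ for $i\ne k$, and
\[
\big|\|u_i\|^2-\|\mu\|^2-\|z_i\|^2\big|
\le\min\big\{\eta,\ \theta_2(\|\mu\|^2+\|z_i\|^2)\big\}.
\]
In particular $|h_{ij}^{(0)}|\le\rho$, so
$e^{-\rho}\le\ell_i^{(0)}\le e^\rho$ by \eqref{eq:margin}.

Suppose first that $\|\mu\|^2\ge\eta$. All terms of \eqref{eq:update} are then
nonnegative, so
$\Delta_{ij}\ge\alpha\gamma(1-\theta_2)(\|\mu\|^2+\Rmin^2)\ell_i$. Under either
assumption this is positive, and at $t=0$ it exceeds $\rho$, as required.

Now suppose that $\|\mu\|^2<\eta$, so that Assumption~\ref{as:orth} holds. Then
$-\eta\le\ip{u_i}{u_k}\le2\eta$ for $i\neq k$, and
$g/\gamma\le\|u_i\|^2\le\Rmax^2+2\eta$. Hence
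\begin{equation}\label{eq:two}
g\ell_i-\eta\cL_t\le\Delta_{ij}/\alpha\le\Rmax^2\ell_i+2\eta\cL_t.
\end{equation}
At $t=0$ we have $\eta\cL_0\le n\eta e^\rho\le\eps_1ge^{-\rho}$. Thus
$\Delta_{ij}\ge(1-\eps_1)\alpha ge^{-\rho}>\rho$, and $h_{ij}^{(1)}>0$.

Put $A=\alpha\gamma g/2$ and $B=4\alpha\Rmax^2$. We show by induction that
\begin{equation}\label{eq:growth}
e^{-\rho}+At\le1/\ell_i^{(t)}\le e^\rho+Bt\qquad\text{for all }i.
\end{equation}
This holds at $t=0$; assume it at time $t$. We have
$B/A\le16\gamma^{-2}\Rmax^2/\Rmin^2\le C_w$. Also $e^{2\rho}\le C_w$, because
$\rho\le\alpha g<\frac16$. So any two losses are within a factor $C_w$, and
$\eta\cL_t\le n\eta C_w\ell_i\le g\ell_i/2$. Since $g\le\Rmax^2$,
\eqref{eq:two} yields
\begin{equation}\label{eq:incr}
0<\tfrac12\alpha g\,\ell_i\le\Delta_{ij}\le2\alpha\Rmax^2\,\ell_i.
\end{equation}
By \eqref{eq:margin}, it follows that
$A\ell_i\le\Delta_i\le B\ell_i/2\le Be^\rho/2<1$. As $x\le e^x-1\le2x$ on
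$[0,1]$, the increment of $1/\ell_i$, namely $(e^{\Delta_i}-1)/\ell_i$, lies in
$[A,B]$. This completes the induction, and so \eqref{eq:incr} holds at all times.
\end{proof}

\begin{lemm}\label{lem:near}
Whenever $P\ne0$, the matrix $\hat W$ has the columns and the decision boundary
described in Theorem~\ref{thm:dir}.
\end{lemm}

\begin{proof}
Minimality of $P$ gives $\ip{\Psi_i-P}{P}\ge0$, that is,
$\ip{\Psi_i}{\hat W}\ge1$ for all $i$. Any $W$ satisfying these constraints has
$\ip PW\ge1$. By Cauchy--Schwarz, $\hat W$ is therefore the unique such matrix
of least Frobenius norm. The $j$th column of each $\Psi_i$, and hence of
$\hat W$, depends only on the sign of $a_j$. For matrices of this form the
constraints are \eqref{eq:opt}, and the squared norm is
$|J_+|\|w_+\|^2+|J_-|\|w_-\|^2$. Finally,
\[
f(x;\hat W)=\phi\Big(\tfrac{|J_+|}{\sqrt m}\ip x{w_+}\Big)
-\phi\Big(\tfrac{|J_-|}{\sqrt m}\ip x{w_-}\Big).
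\]
Since $\phi$ is strictly increasing, this has the sign of the difference of the
two arguments, which is $\ip x{\bar w}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Let $t\ge1$. By Lemma~\ref{lem:mono}, all neurons are activated and
$\Delta_i\ge0$. By \eqref{eq:margin} and \eqref{eq:linear},
$\ip{\Psi_i}{W^{(1)}}>0$ for all $i$, so $d:=\|P\|_F>0$. In view of
Lemma~\ref{lem:near}, it remains to prove the rate and the convergence.

By \eqref{eq:linear}, the step is
$V_t:=W^{(t+1)}-W^{(t)}=\alpha\sum_i\ell_i\Psi_i$, so $V_t/(\alpha\cL_t)$ lies
in the convex hull of the $\Psi_i$. With $K=\alpha\max_i\|\Psi_i\|_F^2$, this
gives
\[
\|V_t\|_F\ge\alpha d\cL_t,\qquad0\le\Delta_i=\ip{\Psi_i}{V_t}\le K\cL_t.
\]
Using $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, we obtain
\begin{equation}\label{eq:descent}
\cL_t-\cL_{t+1}\ge\frac{\sum_i\ell_i\Delta_i}{1+K\cL_t}
=\frac{\|V_t\|_F^2}{\alpha(1+K\cL_t)}
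\ge\frac{d\,\cL_t\|V_t\|_F}{1+K\cL_t}.
\end{equation}
It follows that
\[
\frac1{\cL_{t+1}}-\frac1{\cL_t}\ge\frac{\cL_t-\cL_{t+1}}{\cL_t^2}
\ge\frac{\alpha d^2}{1+K\cL_1},
\]
so $\cL_t=O(t^{-1})$. Rearranging \eqref{eq:descent} and using
$1-x\le-\log x$ also gives
\[
d\|V_t\|_F\le\log(\cL_t/\cL_{t+1})+K(\cL_t-\cL_{t+1}).
\]
The right side telescopes, which yields the last inequality in
\[
\log(1/\cL_t)\le\min_i\ip{\Psi_i}{W^{(t)}}\le\ip P{W^{(t)}}
\le d\|W^{(t)}\|_F\le\log(1/\cL_t)+O(1).
\]
Since $\log(1/\cL_t)\to\infty$, the cosine of the angle between $W^{(t)}$ and
$P$ tends to one.
\end{proof}

\section{Proof of Theorem~\ref{thm:err}}\label{app:err}

Put $S=(\|\mu\|^2+R/n)^{1/2}$, so that $s=\|\mu\|^2/S\le\|\mu\|$. Since
$S\le\sqrt2\max\{\|\mu\|,\sqrt{R/n}\}$, hypothesis \eqref{eq:hyp} gives
$\|Z\mu\|\le\frac\gamma8s\sqrt R$.

\paragraph{Nonnegative combinations.}
For $c\in[0,\infty)^n$, write
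\[
u(c)=\sum_ic_iu_i=\|c\|_1\mu+z(c),\qquad z(c)=\sum_ic_iy_iz_i,
\]
and let $Q(c)=(\|\mu\|^2\|c\|_1^2+R\|c\|^2)^{1/2}$. Then
\begin{equation}\label{eq:cross}
|\ip{z(c)}\mu|\le\|c\|\|Z\mu\|\le\tfrac\gamma8\,s\,Q(c).
\end{equation}
Expand $\|u(c)\|^2$. The cross term is at most $Q(c)^2/4$ in absolute value, by
\eqref{eq:cross} and $s\|c\|_1\le Q(c)$. By \eqref{eq:hyp}, the term
$\|z(c)\|^2$ differs from $R\|c\|^2$ by at most $Q(c)^2/2$. Therefore
\begin{equation}\label{eq:norm}
\tfrac12Q(c)\le\|u(c)\|\le2Q(c).
\end{equation}

\paragraph{Comparison with the centroid.}
The $j$th column of $\frac1n\sum_i\Psi_i$ is $a_ju(c)$ with
$c_i=\zeta_{ij}/n\le1/n$, and for this $c$ we have $Q(c)\le S$. By
\eqref{eq:norm}, $\|a\|=1$ and the minimality of $P$, we get $\|P\|_F\le2S$.

Now let $w=Pa$. Each $\Psi_ia=(\frac1m\sum_j\zeta_{ij})u_i$ is $u_i$ times a
number in $[\gamma,1]$, and $w$ is a convex combination of these vectors. So
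$w=u(c)$ for some $c\in[0,\infty)^n$ with $\|c\|_1\ge\gamma$. Using
$\|c\|^2\ge\|c\|_1^2/n$ and \eqref{eq:norm},
\begin{equation}\label{eq:chain}
\tfrac12S\|c\|_1\le\tfrac12Q(c)\le\|w\|\le\|P\|_F\le2S.
\end{equation}
Thus $w$ and $P$ are nonzero, and $\bar w$ is a positive multiple of $w$. In the
identity
\[
\frac{\ip w\mu}{\|w\|}=s\cdot\frac{S\|c\|_1}{\|w\|}+\frac{\ip{z(c)}\mu}{\|w\|},
\]
the first term on the right lies in $[\gamma s/2,\,2s]$ by \eqref{eq:chain}. The
second has absolute value at most $\gamma s/4$ by \eqref{eq:cross} and
\eqref{eq:chain}. This proves \eqref{eq:corr}.

\paragraph{The test error.}
Let $v=\bar w/\|\bar w\|$ and $\tau=\ip v\mu\ge0$. By Lemma~\ref{lem:near}, and
because $y$ is a uniform sign independent of $z$,
\[
\err=\P(y\ip vz<-\tau)=\tfrac12\P(|\ip vz|>\tau).
\]
Markov's inequality bounds this by $\exp(-\tau^2/\|z\|_{\psi_2}^2)$ in model
(sG), and by $\|\Sigma\|/(2\tau^2)$ in model (PM). For Gaussian noise it equals
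$\kappa(\tau/\|\Sigma^{1/2}v\|)$. Substituting \eqref{eq:corr} gives the stated
bounds. \qed

\section{Proof of Theorem~\ref{thm:sg}}\label{app:sg}

We use three standard facts from \citet[Sections 3.4, 4.2, 4.4 and
6.2]{vershynin}. Let $X$ have independent centered coordinates with $\psi_2$
norms at most $L$, and let $C_0,c_0$ denote positive absolute constants. First,
$\|X\|_{\psi_2}\le C_0L$. Second, for any square matrix $G$ and $t>0$, the
Hanson--Wright inequality states that
\[
\P\big(|X^\top GX-\E X^\top GX|>t\big)\le
2\exp\Big(-c_0\min\Big\{\frac{t^2}{L^4\|G\|_F^2},\frac t{L^2\|G\|}\Big\}\Big).
\]
Third, there is a set of at most $9^n$ unit vectors $v\in\R^n$ over which
$\|G\|\le2\max_v|v^\top Gv|$ for every symmetric $G\in\R^{n\times n}$.

Below, implied constants depend only on $\delta,\gamma,L$. The notation
$o(\cdot)$ refers to $C\to\infty$, uniformly in all remaining parameters.

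\paragraph{Concentration.}
For a unit vector $v$, the quantity $v^\top ZZ^\top v$ is a quadratic form in
the $np$ independent noise coordinates. It has mean $T$, and its matrix
$vv^\top\otimes\Sigma$ has the same spectral and Frobenius norms as $\Sigma$.
For $\lambda\ge L^2$, it therefore deviates from $T$ by more than $\lambda H$
with probability at most $2e^{-c_0\lambda n/L^2}$. Also $\E\|Z\mu\|^2=M^2$. A
union bound and Markov's inequality give, with probability at least $1-2\delta$,
\[
\|ZZ^\top-TI_n\|=O(H),\qquad\|Z\mu\|=O(M).
\]
We work on this event.

\paragraph{Hypotheses of Theorem~\ref{thm:err}.}
By Assumption~\ref{as:sg}, $H=o(T)$ and $M=o(\sqrt n\|\mu\|^2)$. Moreover
$M\le\sqrt H\|\mu\|=o(\sqrt T\|\mu\|)$. So \eqref{eq:hyp} holds with $R=T$. The
displayed error bound then follows from
$\|z\|_{\psi_2}\le C_0L\|\Sigma\|^{1/2}$.

\paragraph{Hypotheses of Theorem~\ref{thm:dir}.}
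Both $\Rmin^2$ and $\Rmax^2$ equal $(1+o(1))T$. Taking the least
$\theta_1,\theta_2$ in \eqref{eq:E}, we have $\theta_2=o(1)$ and $\eta=O(H+M)$.
Hence, for large $C$,
\[
\rho\le(0.2+o(1))\gamma\alpha U\le0.03,\qquad\rho e^\rho\le\gamma\alpha U/4.
\]
If $\|\mu\|^2\ge T/n$, then $\eta=o(\|\mu\|^2)$, and Assumption~\ref{as:pos}
holds. Otherwise $n\eta=o(T)$ and $U\le2T$. Since $g=(1+o(1))\gamma T$,
$C_w=O(1)$ and $6\alpha\Rmax^2e^\rho\le\frac67e^{0.03}(1+o(1))<1$,
Assumption~\ref{as:orth} then holds with $\eps_1=o(1)$ and $\eps_2=\frac23$. \qed

\end{document}
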